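# A sharp condition for the absence of false maxima in nonlinear planning models of the Kendrick–Taylor type

Claude

*Autonomous unpublished manuscript*

The paper studies multisector planning models with concave production functions, a productive Leontief matrix, one fully employed labour force, and linear or concave capital accumulation. Their welfare functional is in general not concave. We prove that a technology excludes non-global local maxima, in every economy built from it, exactly when the output it yields without labour is affine in capital. For a CES function with elasticity of substitution $\sigma$ and returns to scale $v\le1$, this means $\sigma\le1$ or $v=1$. For every other such function with rational parameters, computing the optimal welfare is NP-hard. A positive floor on sectoral employment has the same effect for every $\sigma$. We also estimate the welfare loss by the gradient of the penalized functional, for plans whose employment and consumption are bounded away from zero. It follows that bounded criticizing sequences of such plans are maximizing, under nonlinear as well as linear accumulation.

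## 1. Introduction

Tołwiński [12] applied a penalty-function and conjugate-gradient algorithm to a continuous version of the planning model of Kendrick and Taylor [7]. His Theorem 3.1 states that the gradients of the penalized functionals tend to zero, under both a linear and a nonlinear law of accumulation. For the linear law alone, his Theorem 3.2 adds that the plans tend weakly to a unique optimum. He derives this from the theory of convex problems, assuming that returns to scale do not increase. (The printed bound on $v_i$ is zero; we read it as one, in line with his comment on the Polish data.)

Under either law, however, the model need not be a concave program. A sector must produce what its capital and labour dictate, and this concave output enters the balances of other goods with a minus sign. We therefore ask for which technologies a plan that cannot be improved locally must be optimal.

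The answer depends only on what capital produces without labour. In particular, when $\sigma>1$ it is decreasing returns that create false maxima, while constant returns do not. The uniqueness claimed in [12] already fails with five sectors. On the other hand, the passage from small gradients to nearly optimal welfare is valid for bounded sequences of regular plans, as defined below, and it extends to the nonlinear law.

Several known ideas are used. Convexifying production by free disposal is standard, and the role of a single primary factor goes back to the nonsubstitution theorem [11]. Exact convex relaxations, and their relation to local optima, are studied in [1, 14]. The sufficiency theorems of Mangasarian [8] and Arrow [2] concern exact extremals along which the Hamiltonian, or its maximum, is concave. Our estimate also covers approximate extremals, where shadow prices may have the wrong sign. It is an invexity inequality [6], related to the gradient dominance of [3, 4], with constants independent of the input–output data, the utility and the penalty parameter. Hardness is known for concave minimization [10] and for economies with nonconvex production [9]. To our knowledge, the criterion, its necessity, the hardness under decreasing returns and the estimate are new.

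Section 2 treats general technologies and Section 3 the CES model. All proofs are collected in the Appendix.

## 2. Local maxima and criticizing sequences

There are $n$ sectors. The control $u=(\delta,l)$ consists of investments and labour inputs on $[0,T]$. Output, capital, consumption and welfare are given by

$$V_i=F_i(t,k_i,l_i)=\gamma_i(t)\Phi_i(k_i,l_i),\tag{2.1}$$

$$\dot k_i=G_i(k_i,\delta_i)-h_ik_i,\qquad k_i(0)=k_{i0},\qquad G_i(k,\delta)=k\,g_i(\delta/k),\tag{2.2}$$

$$c=(I-A)V-B\delta,\qquad f(u)=\int_0^TU(t,c(t))\,dt.\tag{2.3}$$

The pointwise constraints define the set

$$\Omega=\Big\{(\delta,l)\ \Big|\ 0\le\delta\le M,\ l\ge0,\ \sum_il_i(t)=L(t)\Big\}.$$

Five assumptions hold throughout.

(1) $\Phi_i$ is nonnegative, continuous and concave for $k>0$, $l\ge0$. For $l>0$ it is $C^1$ and $\partial_l\Phi_i>0$.

(2) $g_i$ is concave and $C^1$, $g_i'>0$, and $g_i(x)=x$ for $x\le0$. Negative arguments occur only in the penalty method.

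(3) $A$ and $B$ are nonnegative, and $A$ has spectral radius less than 1.

(4) $U$ is continuous for $c\ge0$, and concave and nondecreasing in $c$. Its gradient $U_c$ exists and is continuous for $c>0$.

(5) $\gamma_i$ and $L$ are positive and continuous, $k_{i0},M_i>0$ and $h_i\ge0$.

Thus $G_i$ is concave, it is increasing and 1-Lipschitz in $\delta$, and $G_i(k,0)=0$. We write $\mathbf 1=(1,\dots,1)$ and

$$d=(I-A)^{-1}\mathbf 1\ge\mathbf 1,\qquad \phi_i(k)=\Phi_i(k,0).$$

A *plan* is an essentially bounded control with $l\ge0$ for which (2.2) has a positive solution on $[0,T]$ and $c\ge0$. It is *feasible* if it lies in $\Omega$ and meets a given target, $k(T)=k^T$. We assume that a feasible plan exists and denote the supremum of feasible welfare by $f^*$. A *false maximum* is a local maximum of $f$ among feasible plans, in the $L_2$ norm, whose value is below $f^*$.

A family of plans is *bounded* if, uniformly over the family, the controls are bounded in $L_\infty$ and the capital stocks are bounded away from zero. The plans in $\Omega$ form such a family. With $\bar\delta$ the projection of $\delta$ on $[0,M]$, the penalty is

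$$P(u)=\|\delta-\bar\delta\|_2^2+\Big\|\sum_il_i-L\Big\|_2^2+|k(T)-k^T|^2.$$

A *relaxed plan* is a quadruple $(k,\delta,l,V)$ in which $(\delta,l)\in\Omega$, $k$ is a positive Lipschitz path from $k_0$ to $k^T$, $V$ is measurable, and

$$0\le\dot k_i+h_ik_i\le G_i(k_i,\delta_i),\qquad F_i(t,k_i,0)\le V_i\le F_i(t,k_i,l_i),\qquad c\ge0.\tag{2.4}$$

Its consumption and welfare are defined by (2.3). The lower bound on $V_i$ is needed because capital cannot be left idle.

LEMMA 1. To each relaxed plan there corresponds a feasible plan $(\delta',l')$ with the same capital path, with $\delta'\le\delta$, and with consumption

$$c'=c+s\mathbf 1+B(\delta-\delta'),\qquad s(t)\ge0.\tag{2.5}$$

Here $s(t)=0$ exactly when $V_i=F_i(t,k_i,l_i)$ for all $i$. The value of $(\delta',l')$ at $t$ is a continuous function of $(t,k,\dot k,V)$, and a feasible plan corresponds to itself.

LEMMA 2. Let $\{u^p\}$ be a bounded sequence of plans with $P(u^p)\to0$. Along a subsequence, $k^p$ converges uniformly and $(\delta^p,l^p,V^p)$ converges weakly in $L_2$, and the limits form a relaxed plan whose welfare is at least $\limsup f(u^p)$.

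Consequently $f^*$ is attained, and it is also the largest welfare of a relaxed plan.

THEOREM 2.1. Suppose that every $\phi_i$ is affine. Then any two feasible plans $u^0,u^1$ are joined by an $L_2$-continuous path of feasible plans $u^\theta$ such that

$$f(u^\theta)\ge(1-\theta)f(u^0)+\theta f(u^1),\qquad0\le\theta\le1.$$

In particular, there are no false maxima.

No other technology has this property in all economies.

THEOREM 2.2. Let $\Phi$ and $g$ satisfy (1) and (2), and suppose that $\Phi(\cdot,0)$ is not affine. For every $m\ge1$ there are two economies with $4m+1$ sectors, all using $\Phi$ and $g$, such that:

(a) the first has at least $6^m-1$ false maxima;

(b) the second has at least $6^m$ optimal plans.

In both, the $\gamma_i$ are constant, $h_i=0$, $L=1$, and $U=\sum a_i\sqrt{c_i}$ with all $a_i>0$.

We turn to approximately stationary plans. A plan is *regular* if all $l_i$ and $c_i$ are bounded below by a positive constant. For $K\ge0$ and $y\in\mathbb R^n$ put

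$$f_{K,y}(u)=f(u)+\langle y,k(T)-k^T\rangle-\tfrac12KP(u).$$

At a regular plan, the derivative of $f_{K,y}$ in bounded directions is represented by a bounded function $\nabla f_{K,y}(u)$. For regular $u\in\Omega$ define

$$\operatorname{gap}_{K,y}(u)=\sup_{w\in\Omega}\langle\nabla f_{K,y}(u),w-u\rangle.$$

Set $\tilde\Phi_i=\Phi_i-\phi_i$ if $\phi_i$ is affine, and $\tilde\Phi_i=\Phi_i$ otherwise. Let $\alpha(u)\in(0,1]$ be the essential infimum, over $i$ and $t$, of the elasticities $l_i\partial_l\Phi_i/\tilde\Phi_i$ and, where $\delta_i>0$, $\delta_i\partial_\delta G_i/G_i$. Finally, let

$$R(u)=\max\Big\{1,\ \max_{i,t}\frac{k_i^Te^{h_i(T-t)}}{k_i(t)}\Big\}.$$

THEOREM 2.3. For every $K\ge0$, every $y$ and every regular plan $u$ in a given bounded family,

$$f^*-f_{K,y}(u)+\tfrac12KP(u)\le C\,\|\nabla f_{K,y}(u)\|_2.\tag{2.6}$$

The constant $C$ depends only on the bounds of the family and on the data other than $A$, $B$ and $U$. It does not depend on $K$ or $y$. For every regular plan $u\in\Omega$,

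$$f^*-f_{K,y}(u)+\tfrac12KP(u)\le\frac{R(u)}{\alpha(u)}\operatorname{gap}_{K,y}(u).\tag{2.7}$$

The theorem does not require the $\phi_i$ to be affine. If $\phi_i$ is not affine, however, the constant in (2.7) blows up as $l_i$ approaches zero.

Let $K_p\to\infty$. We call a bounded sequence of regular plans *criticizing of the first kind* if $\|\nabla f_{K_p,0}(u^p)\|_2\to0$, which is the condition used in [12]. It is *criticizing of the second kind* if $u^p\in\Omega$ and $\operatorname{gap}_{K_p,0}(u^p)\to0$. The second kind suits methods that keep the pointwise constraints exactly. The lower bounds on $l^p$ and $c^p$ may depend on $p$.

THEOREM 2.4. Let $\{u^p\}$ be criticizing of the first kind, or of the second kind with $\inf_p\alpha(u^p)>0$. Then

$$f(u^p)\to f^*,\qquad K_pP(u^p)\to0.\tag{2.8}$$

Moreover, every subsequence of $\{k^p\}$ has a further subsequence that converges uniformly to the capital path of an optimal plan.

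This applies to any method that produces such a sequence. We do not examine whether the algorithm of [12] keeps its iterates bounded and regular.

## 3. The planning model

In the model of [7, 12], $\gamma_i(t)=\gamma_ie^{z_it}$ and

$$\Phi_i(k,l)=\big[\beta_ik^{-\rho_i}+(1-\beta_i)l^{-\rho_i}\big]^{-v_i/\rho_i},\qquad\rho_i=1/\sigma_i-1,\tag{3.1}$$

where $0<\beta_i<1$, $0<\sigma_i<\infty$ and $0<v_i\le1$. For $\sigma_i=1$ we take the Cobb–Douglas limit. Each sector accumulates capital either linearly, $g_i(x)=x$, or by the law

$$g_i(x)=\mu_i\big[1-(1+\varepsilon_ix/\mu_i)^{-1/\varepsilon_i}\big]\quad(x\ge0),\qquad\mu_i,\varepsilon_i>0.\tag{3.2}$$

The utility is $U=e^{-\lambda t}\sum a_ic_i^{b_i}$, with $a_i\ge0$ and $0<b_i\le1$.

Concavity of $f$ can fail even in the Cobb–Douglas case. Take two sectors with constant capital, $V_i=\sqrt{l_i}$, $L=1$, $c_1=V_1-V_2/2$ and $c_2=V_2$. With $l_2=x$, the utility $\sqrt{c_1}+a\sqrt{c_2}$ equals

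$$\big(\sqrt{1-x}-\sqrt x/2\big)^{1/2}+ax^{1/4}.$$

Its second derivative is positive if we choose first $x$ and then $a$ small.

For (3.1), $\phi_i=0$ when $\sigma_i\le1$, and $\phi_i(k)=\beta_i^{-v_i/\rho_i}k^{v_i}$ when $\sigma_i>1$. Thus $\phi_i$ is affine exactly when $\sigma_i\le1$ or $v_i=1$. Put $\underline k_i=k_{i0}e^{-h_iT}$, $\bar L=\max L$, and

$$\alpha_i=\frac{v_i(1-\beta_i)}{1-\beta_i+\beta_i(\bar L/\underline k_i)^{\rho_i}}\quad\text{if }\sigma_i\le1,\qquad\alpha_i=1-\frac1{\sigma_i}\quad\text{if }\sigma_i>1.$$

THEOREM 3.1. Suppose that each sector has $\sigma_i\le1$ or $v_i=1$. Then the model has no false maxima. Inequality (2.7) holds for all regular plans in $\Omega$ with $R/\alpha$ replaced by

$$\Gamma=\frac{\max\{1,\ \max_ik_i^T/\underline k_i\}}{\min_i\min\{\alpha_i,\ g_i'(M_i/\underline k_i)\}},\tag{3.3}$$

and every criticizing sequence of either kind satisfies (2.8).

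The constant (3.3) involves only the data of individual sectors. It does not depend on their number or on the way they are linked.

THEOREM 3.2. Suppose that $\sigma_i\le1$, $v_i<1$, $a_i>0$ and $b_i<1$ for all $i$, that $B$ has no zero column, and that some feasible plan has $c>0$ almost everywhere. Then:

(a) The optimal plan $u^*$ is unique.

(b) For every criticizing sequence of either kind, $k^p\to k^*$ uniformly, $l^p\to l^*$ in $L_2$, and $\delta^p\to\delta^*$ weakly. In every sector with the law (3.2), $\delta_i^p\to\delta_i^*$ in $L_2$.

(c) For every $K$, the maximum of $f_{K,0}$ over the plans in $\Omega$ is attained at a regular plan with zero gap. In particular, criticizing sequences of the second kind exist.

THEOREM 3.3. Fix one function (3.1) and one of the two accumulation laws, with rational parameters, to be used by all sectors. Suppose that either

(i) $\sigma>1$ and $v<1$, or

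(ii) the constraints $l_i\ge0$ are replaced by $l_i\ge\underline l$, for a fixed rational $\underline l>0$.

Then there are economies with $4m+1$ sectors as in (a) and (b) of Theorem 2.2. Moreover, when the number $n$ of sectors is part of the input, computing $f^*$ with absolute error at most 1 is NP-hard. This holds even for feasible instances whose data are fractions with numerators and denominators bounded by a polynomial in $n$.

## 4. Conclusion

For concave technologies, it is the output obtained without labour that decides whether these models can have false maxima. The nonlinearity of accumulation plays no part. The Polish estimates reported in [12] have $v_i<1$, so the structural guarantee of global optimality for them depends on whether $\sigma_i\le1$. That paper does not report the $\sigma_i$.

In our examples the plan prescribes capital for sectors whose inputs are worth more than their output. The planner would like to build each of them last, and must solve a scheduling problem. An employment floor can create the same situation with any CES technology.

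## Appendix

We shall use the fact that a nonnegative concave function $H$ on $(0,\infty)$ is nondecreasing, while $H(k)/k$ is nonincreasing. In particular, where $H$ is differentiable,

$$H(k)+H'(k)(k^*-k)\le H(k)\max\{1,k^*/k\}.\tag{A.1}$$

**Proof of Lemma 1.**

Fix $t$. By (2.4) there is a unique $\delta_i'\in[0,\delta_i]$ with $G_i(k_i,\delta_i')=\dot k_i+h_ik_i$. For

$$0\le s\le\bar s=\min_i\,\big(F_i(t,k_i,L)-V_i\big)/d_i,$$

let $\ell_i(s)\in[0,L]$ solve $F_i(t,k_i,\ell_i(s))=V_i+sd_i$.

The sum $\sum\ell_i(s)$ is continuous and strictly increasing. It is at most $L$ at $s=0$, since $\ell_i(0)\le l_i$, and at least $L$ at $\bar s$. Hence it equals $L$ for exactly one $s$, and we take $l'=\ell(s)$. This $s$ vanishes exactly when $\ell(0)=l$. Formula (2.5) follows from $(I-A)d=\mathbf 1$.

The triple $(\delta',l',s)$ is the only solution, in a compact set, of equations that are continuous in all their variables. It therefore depends continuously on $(t,k,\dot k,V)$, and in particular it is measurable in $t$. ∎

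**Proof of Lemma 2.**

Since $|G_i|\le|\delta_i|$, the paths $k^p$ are uniformly bounded and Lipschitz. Choose a subsequence that realizes $\limsup f(u^p)$, along which $k^p\to k$ uniformly and $\dot k^p,\delta^p,l^p,V^p$ converge weakly. The limits satisfy $(\delta,l)\in\Omega$, $k(T)=k^T$ and $c\ge0$.

For the fixed limit path $k$, the sets

$$\{(l_i,V_i)\mid l_i\ge0,\ F_i(t,k_i,0)\le V_i\le F_i(t,k_i,l_i)\},$$

$$\{(\delta_i,z)\mid0\le\delta_i\le M_i,\ 0\le z\le G_i(k_i,\delta_i)\}$$

are closed and convex in $L_2$. The distances to them from $(l_i^p,V_i^p)$ and $(\delta_i^p,\dot k_i^p+h_ik_i^p)$ tend to zero, by uniform continuity and because $\|\delta^p-\bar\delta^p\|_2\to0$. So the weak limits satisfy (2.4).

Welfare is a concave and $L_2$-continuous functional of $c$ on the sets $0\le c\le\text{const}$. It is therefore weakly upper semicontinuous there. ∎

**Proof of Theorem 2.1.**

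When the $\phi_i$ are affine, the relaxed plans form a convex set on which welfare is concave. Apply Lemma 1 to the convex combination of the quadruples of $u^0$ and $u^1$, and call the result $u^\theta$. The inequality follows from (2.5) and the monotonicity of $U$. For almost every $t$, $u^\theta(t)$ is continuous in $\theta$, so dominated convergence gives continuity in $L_2$.

If $f(u^1)>f(u^0)$, then $f(u^\theta)>f(u^0)$ for all $\theta>0$. Thus $u^0$ is not a local maximum. ∎

**Proof of Theorem 2.2.**

The function $\phi=\Phi(\cdot,0)$ is concave, nondecreasing and not affine. Hence it is positive, and it fails to be affine on some interval $[k^\circ,k^\circ+1]$ with $k^\circ>0$. Let $\Lambda$ be its Lipschitz constant there, and put $\Delta=\phi(k^\circ+1)-\phi(k^\circ)\in(0,\Lambda]$.

Let $\mathcal H$ be a family of $m$ triples covering $\{1,\dots,N\}$, and let $w_1,\dots,w_N>0$. For nondecreasing continuous functions $x_i$ on $[0,3]$ with $x_i(0)=0$ and $x_i(3)=1$, put

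$$X_E(s)=\sum_{i\in E}x_i(s),\qquad J(x)=\int_0^3\sum_iw_i\phi(k^\circ+x_i)\,ds.$$

Then $J(x)\le3W$, where $W=\phi(k^\circ+1)\sum w_i$. Call $x$ a *schedule* if $X_E(s)=s$ for all $E\in\mathcal H$. For example, $x_i=s/3$ is a schedule.

*Step 1. An economy that imitates schedules.* Let $0<\epsilon\le1/5$. There is a consumer sector $0$, a machine sector for each $E\in\mathcal H$, and a project sector for each $i=1,\dots,N$. The data are as follows.

- All initial stocks equal $k^\circ$. The targets are $k^\circ+1$ for projects and $k^\circ$ for the other sectors.
- All $h_j=0$ and $M_j=1$. Also $L=1$ and $T=3\tau$.
- Projects have $\gamma_i=1$. Machine sectors have $\gamma_E=\gamma'$, where $1+\epsilon/12<\gamma'\phi(k^\circ)\le1+\epsilon/6$.
- $A_{0i}=w_i$, $B_{Ei}=\tau$ for $i\in E$, and $B_{jj}=1$ for non-project sectors. All other entries vanish, so $A^2=0$.
- $U=\sqrt{c_0}+a\sum_{j\ne0}\sqrt{c_j}$.

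Choose $\tau\ge2$ so that $g'(2/(\tau k^\circ))\ge(1+\epsilon/12)^{-1}$. Put

$$Y=\gamma_0\Phi(k^\circ,1),\qquad\ell=\frac{W+1}{\gamma_0\,\partial_l\Phi(k^\circ,1)},$$

and take $\gamma_0$ so large that

$$Y>W,\qquad3W^2/Y\le\epsilon,\qquad3\gamma'\big(\Phi(k^\circ,\ell)-\phi(k^\circ)\big)\le\epsilon/2.\tag{A.2}$$

In a feasible plan only projects invest, and $c_j\le\bar c=\max\{1,\gamma'\}\Phi(k^\circ+1,1)$ for $j\neq0$. Choose $a>0$ with $6an\sqrt{Y\bar c}\le\epsilon$.

Use the time $s=t/\tau$, write $k_i=k^\circ+x_i$, and define the *loss* of a plan by

$$D(u)=6Y-2\sqrt Yf(u)/\tau.$$

The number $z=Y-c_0$ lies in $[0,Y]$, and $z\le2Y-2\sqrt{Yc_0}\le z+z^2/Y$. By the choice of $a$,

$$\int_0^3z\,ds-\epsilon\le D(u)\le\int_0^3(z+z^2/Y)\,ds.\tag{A.3}$$

We claim two properties.

(I) Every schedule $x$ is realized by a feasible plan with $D\le J(x)+\epsilon$.

(II) Every feasible plan has $D\ge J(x)-\epsilon$. If $D\le3W+1$, then also $|X_E(s)-s|\le\epsilon$ for all $E$ and $s$.

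To prove (I), note that a schedule is Lipschitz with $0\le x_i'\le1$, and that $G(k,\delta)\ge\delta g'(\delta/k)$. By the choice of $\tau$, the equation $\tau G(k_i,\delta_i)=x_i'$ has a solution with $0\le\delta_i\le(1+\epsilon/12)x_i'/\tau\le1$. Put all labour in sector $0$. Then $c_E>0$ and $z=\sum w_i\phi(k^\circ+x_i)\le W<Y$, so the plan is feasible. Now (A.2) and (A.3) give the bound.

To prove (II), use concavity and monotonicity in labour:

$$z\ge\gamma_0\,\partial_l\Phi(k^\circ,1)(1-l_0)+\sum_iw_i\phi(k^\circ+x_i).$$

With (A.3), this gives the first assertion. If $D\le3W+1$, it also gives $\int_0^3l_E\,ds\le\int_0^3(1-l_0)\,ds\le3\ell$. By Jensen's inequality and (A.2),

$$\int_0^3\gamma'\big(\Phi(k^\circ,l_E)-\phi(k^\circ)\big)ds\le\epsilon/2.$$

Since $c_E\ge0$, we have $X_E'\le\tau\sum_{i\in E}\delta_i\le\gamma'\Phi(k^\circ,l_E)$. Therefore $X_E(s_2)-X_E(s_1)\le s_2-s_1+\epsilon$ for $s_1\le s_2$. As $X_E(0)=0$ and $X_E(3)=3$, property (II) follows.

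*Step 2. The cost of one triple.* Fix $\eta\in(0,1/5]$ and suppose that $|X_E(s)-s|\le\epsilon\le\eta$ for all $s$. Put

$$J_E(x)=\int_0^3\sum_{i\in E}\phi(k^\circ+x_i)\,ds.$$

Let $J_0$ be its value when the three projects are built one after another at unit speed. Call $E$ *undecided* if $x_i(j)\in[\eta,1-\eta]$ for some $i\in E$ and $j\in\{1,2\}$. We show that, for some $\chi>0$ depending only on $\phi$, $k^\circ$ and $\eta$,

$$J_E(x)\ge J_0-9\Lambda\epsilon,\qquad\text{and}\qquad J_E(x)\ge J_0+\chi-9\Lambda\epsilon\quad\text{if $E$ is undecided}.\tag{A.4}$$

Let $\psi(x)=\phi(k^\circ+x)-\phi(k^\circ)-x\Delta$ on $[0,1]$. It is concave, zero at the ends and positive inside. Extend it with period 1. The extension is $\Lambda$-Lipschitz and subadditive. Indeed, for two arguments in $[0,1]$ with sum at most 1, subadditivity follows from concavity and $\psi(0)=0$. For a larger sum, apply the same argument to $\psi(1-\cdot)$. Hence

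$$S(s):=\sum_{i\in E}\psi(x_i(s))-\psi(s)\ge\psi(X_E(s))-\psi(s)\ge-\Lambda\epsilon.$$

Moreover,

$$J_E-J_0=\int_0^3\big[S+(X_E-s)\Delta\big]ds\ge\int_0^3S\,ds-3\Lambda\epsilon.$$

This proves the first inequality in (A.4).

Now let $E$ be undecided at $j$. Put $\psi_0=\min\{\psi(\eta),\psi(1-\eta)\}$ and $\varrho=\psi_0/(4\Lambda)<1$. For $|s-j|\le\varrho$, monotonicity gives

$$\sum_{i\in E}|x_i(s)-x_i(j)|=|X_E(s)-X_E(j)|\le\varrho+2\epsilon.$$

Also $\psi(s)\le\Lambda\varrho$ there, so $S(s)\ge\psi_0/2-2\Lambda\epsilon$ on this interval. The second inequality follows with $\chi=\varrho\psi_0$.

*Step 3. Colourings.* A *colouring* is a map $\kappa:\{1,\dots,N\}\to\{1,2,3\}$ that takes all three values on every triple. It defines the schedule $x^\kappa$ in which project $i$ is built during $[\kappa(i)-1,\kappa(i)]$. Let $O_\kappa$ be the set of feasible plans with

$$|x_i(j)-x_i^\kappa(j)|<\eta\qquad\text{for all $i$ and }j=1,2,$$

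and define $\bar O_\kappa$ by the corresponding weak inequalities. The sets $\bar O_\kappa$ are disjoint. Each $O_\kappa$ is relatively open in $L_2$, because $k$ depends continuously on $u\in\Omega$.

Consider a feasible plan with $|X_E(s)-s|\le\epsilon\le\eta$ for all $E$ and $s$.

If no triple is undecided, the plan lies in some $O_\kappa$. Indeed, rounding the numbers $x_i(j)$, $i\in E$, gives an integer sum within $3\eta+\epsilon<1$ of $j$. So one of them rounds to 1 for $j=1$, and two do for $j=2$.

If the plan lies in $\bar O_\kappa$, then

$$|x_i(s)-x_i^\kappa(s)|\le3\eta\qquad\text{for all }i,s.\tag{A.5}$$

Indeed, on $[j-1,j]$ the two projects of a triple whose colour is not $j$ deviate by at most $\eta$, by monotonicity. The third then deviates by at most $2\eta+\epsilon$.

*Step 4. The two economies.* Take $m$ disjoint triples. There are then $4m+1$ sectors and $6^m$ colourings. In each triple assign the values $r_i=0,1,2$, and put $w_i=1+\theta r_i$. Then

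$$J=\sum_EJ_E+\theta J',\qquad J'(x)=\int_0^3\sum_ir_i\phi(k^\circ+x_i)\,ds\in[0,\,9m\phi(k^\circ+1)].$$

We have $J'(x^\kappa)=\text{const}-\Delta\sum r_i\kappa(i)$. This is least for the colouring $\kappa^*(i)=r_i+1$, and larger by at least $\Delta$ for every other colouring. Choose positive numbers $\eta\le1/5$, $\theta$ and $\epsilon\le\eta$, in this order, so that

$$27m\Lambda\eta\le\Delta/2,\qquad9m\theta\phi(k^\circ+1)\le\chi/2,\qquad(9m\Lambda+2)\epsilon<\tfrac12\min\{\chi,\theta\Delta\}.$$

By Lemmas 2 and 1, $f$ attains its maximum on $\bar O_\kappa$ at some plan $u^\kappa$. By (I),

$$D(u^\kappa)\le J(x^\kappa)+\epsilon\le\min\{3W+1,\ mJ_0+\chi/2+\epsilon\}.$$

A plan in $\bar O_\kappa\setminus O_\kappa$ has an undecided triple. If $u^\kappa$ were such a plan, (II) and (A.4) would give $D(u^\kappa)\ge mJ_0+\chi-(9m\Lambda+1)\epsilon$, a contradiction. Hence $u^\kappa\in O_\kappa$, and it is a local maximum.

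By (A.5), the value of $J'$ for $u^\kappa$ is within $27m\Lambda\eta\le\Delta/2$ of $J'(x^\kappa)$. For $\kappa\ne\kappa^*$, (II) and (A.4) therefore give

$$D(u^\kappa)\ge J(x^{\kappa^*})+\theta\Delta/2-(9m\Lambda+1)\epsilon>J(x^{\kappa^*})+\epsilon\ge D(u^{\kappa^*}).$$

This proves (a).

For (b), take all $w_i=1$, with the same $\eta$ and $\epsilon$. An optimal plan has $D\le mJ_0+\epsilon$. By (II) and (A.4) it has no undecided triple, so it lies in some $O_\kappa$. Permuting the projects within a triple is now a symmetry of the economy. Thus each of the $6^m$ sets $O_\kappa$ contains an optimal plan. ∎

**Proof of Theorem 2.3.**

Let $u^*$ be optimal. Starred quantities refer to $u^*$, and all derivatives are taken along $u$. Write $R=R(u)$. Since $e^{h_it}k_i^*(t)$ is nondecreasing, $k_i^*/k_i\le R$. Put

$$\pi=(I-A)^\top U_c,\qquad\omega=B^\top U_c\ge0,\qquad y'=y-K(k(T)-k^T).$$

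Thus $\pi_i$ is the value added per unit of output in sector $i$, and it may be negative. Let $q$ solve

$$-\dot q_i=\pi_i\partial_kF_i+q_i(\partial_kG_i-h_i),\qquad q(T)=y'.$$

Set $\xi_i=q_i\partial_\delta G_i-\omega_i$ and $\zeta_i=\pi_i\partial_lF_i$. The adjoint formula for the gradient is

$$\nabla f_{K,y}(u)=\Big(\xi-K(\delta-\bar\delta),\ \ \zeta-K\big(\textstyle\sum_il_i-L\big)\mathbf 1\Big).\tag{A.6}$$

Use the concavity of $U$ and integrate the derivative of $\langle q,k^*-k\rangle$. This gives

$$f^*-f(u)+\langle y',k^T-k(T)\rangle\le\int_0^T\sum_i(\mathcal X_i+\mathcal Y_i)\,dt,\tag{A.7}$$

where

$$\mathcal X_i=\pi_i\big[F_i^*-F_i-\partial_kF_i\,(k_i^*-k_i)\big],$$

$$\mathcal Y_i=q_i\big[G_i^*-G_i-\partial_kG_i\,(k_i^*-k_i)\big]-\omega_i(\delta_i^*-\delta_i).$$

We construct a direction $\hat u=(\hat\delta,\hat l)$ with $\mathcal X_i\le\zeta_i\hat l_i$ and $\mathcal Y_i\le\xi_i\hat\delta_i$.

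*Labour.* If $\pi_i\ge0$, concavity allows $\hat l_i=l_i^*-l_i$.

If $\pi_i<0$, put $\tilde F_i=\gamma_i\tilde\Phi_i$. Subtracting an affine function of $k$ from $F_i$ does not change $\mathcal X_i$. Since $\tilde F_i$ is nonnegative and concave, (A.1) gives $\mathcal X_i\le R|\pi_i|\tilde F_i$. So we may take $\hat l_i=-R\tilde F_i/\partial_lF_i$. By concavity in $l$, this number is at most $-l_i$.

Now $\langle\pi,d\rangle=\langle U_c,\mathbf 1\rangle\ge0$, so at each time some $\pi_j\ge0$, and then $\zeta_j\ge0$. For the least such $j$, increase $\hat l_j$ by

$$\sum_{\pi_i<0}(l_i^*-l_i-\hat l_i)\ge0.$$

This preserves the required inequalities and yields

$$\sum_i\hat l_i=L-\sum_il_i.\tag{A.8}$$

*Investment.* If $q_i\ge0$, concavity allows $\hat\delta_i=\delta_i^*-\delta_i$.

If $q_i<0$, then $G_i^*\ge0$ and $\delta_i^*\ge0$ imply

$$\mathcal Y_i\le|q_i|\big[G_i+\partial_kG_i\,(k_i^*-k_i)\big]+\omega_i\delta_i.$$

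For $\delta_i\le0$ the right side equals $-\xi_i\delta_i$, and we take $\hat\delta_i=-\delta_i$. For $\delta_i>0$, by (A.1) it is at most $R|q_i|G_i+\omega_i\delta_i$. Since $G_i/\partial_\delta G_i\ge\delta_i$, we may then take $\hat\delta_i=-RG_i/\partial_\delta G_i$.

In each case $\hat\delta_i$ is a multiple, by a factor at least 1, of the step from $\delta_i$ to a point of $[0,M_i]$. Hence

$$(\delta_i-\bar\delta_i)\hat\delta_i\le-(\delta_i-\bar\delta_i)^2.\tag{A.9}$$

Combining (A.6)–(A.9), we obtain

$$\langle\nabla f_{K,y}(u),\hat u\rangle\ge f^*-f(u)-\langle y,k(T)-k^T\rangle+KP(u).$$

The right side is the left side of (2.6) and (2.7).

On a bounded family, $R$, $F_i$ and $G_i$ are bounded. The derivatives $\partial_lF_i$ and $\partial_\delta G_i$ are bounded away from zero there, being positive, continuous and nonincreasing in the control. Thus $\|\hat u\|_2\le C$ with $C$ as stated, which proves (2.6).

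If $u\in\Omega$, the definition of $\alpha(u)$ and (A.8) show that $u+(\alpha(u)/R)\hat u\in\Omega$. This proves (2.7). ∎

**Proof of Theorem 2.4.**

By Theorem 2.3,

$$\limsup\,\big[f^*-f(u^p)+K_pP(u^p)\big]\le0.$$

The values $f(u^p)$ are bounded, so $P(u^p)\to0$ and $\liminf f(u^p)\ge f^*$. Lemmas 2 and 1 give $\limsup f(u^p)\le f^*$, and (2.8) follows. Applying the same lemmas to any subsequence proves the last assertion. ∎

**Proof of Theorem 3.1.**

Theorem 2.1 excludes false maxima. For $u\in\Omega$ we have $k_i(t)\ge k_{i0}e^{-h_it}$, so $R(u)$ is at most the numerator of (3.3).

The investment elasticity is $xg_i'(x)/g_i(x)\ge g_i'(x)$, where $x=\delta_i/k_i\le M_i/\underline k_i$. For $\sigma_i\le1$ the labour elasticity is

$$\frac{v_i(1-\beta_i)}{1-\beta_i+\beta_i(l_i/k_i)^{\rho_i}}\ge\alpha_i.$$

For $\sigma_i>1$ and $v_i=1$, the function $\Phi_i$ is convex in the variable $l^{\alpha_i}$. Hence $\Phi_i-\phi_i\le l\,\partial_l\Phi_i/\alpha_i$.

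Thus $\alpha(u)$ is at least the denominator of (3.3), and Theorems 2.3 and 2.4 apply. ∎

**Proof of Theorem 3.2.**

(a) The relaxed plans form a convex set. Since $U$ is strictly increasing and $B$ has no zero column, (2.5) forces $s=0$ and $\delta'=\delta$ at an optimal relaxed plan. Every optimal relaxed plan is therefore a feasible plan.

Suppose that such a plan has $c_i=0$ on a set of positive measure. Mix it, with weight $\theta$, with a feasible plan having $c>0$. The resulting welfare is at least $(1-\theta)f^*+C'\theta^{b_i}$ with $C'>0$, which exceeds $f^*$ for small $\theta$. Hence $V\ge c>0$, and so $l>0$, almost everywhere.

The midpoint of two optimal plans is an optimal relaxed plan, so it satisfies $V_i=F_i(t,k_i,l_i)$. For $v_i<1$ the function (3.1) is strictly concave on the open quadrant. The two plans thus have the same $k$ and $l$, and $k$ determines $\delta$.

(b) By Theorem 3.1, Lemma 2 and part (a), $k^p\to k^*$ uniformly and $(\delta^p,l^p,V^p)\to(\delta^*,l^*,V^*)$ weakly. Strong convergence follows from a familiar strict-concavity argument (cf. [13]).

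Let $H(t,x)$ be continuous on a compact rectangle and strictly concave in $x$. Suppose that $x^p\to x$ weakly and $\int H(t,x^p)\,dt\to\int H(t,x)\,dt$. By weak upper semicontinuity, the integral of the nonnegative function

$$H\big(t,\tfrac12(x^p+x)\big)-\tfrac12H(t,x^p)-\tfrac12H(t,x)$$

tends to zero. By compactness, this function has a positive lower bound wherever $|x^p-x|$ exceeds a given positive number. So $x^p\to x$ in measure, and hence in $L_2$.

Apply this to $H=F_i(t,k_i^*(t),\cdot)$ and $x^p=l_i^p$. For the law (3.2), apply it also to $H=G_i(k_i^*(t),\cdot)$ and $x^p=\bar\delta_i^p$. In the second case the integrals converge because of (2.2) and $\|\delta^p-\bar\delta^p\|_2\to0$.

(c) Take a maximizing sequence for which $k^p(T)$ converges. Lemmas 2 and 1, used with that limit as the target, give a maximizer $u$.

Choose $s_0>0$ such that $s_0d_i\le F_i(t,\underline k_i,L(t)/n)$ for all $i$ and $t$. For small $\theta>0$ let

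$$Z=\{t\mid\min_ic_i(t)<\theta s_0/2\},$$

and suppose that its measure $|Z|$ is positive. Let $\theta_Z(t)$ equal $\theta$ on $Z$ and 0 elsewhere. Put

$$r=1-2\theta|Z|\max_i(M_i/\underline k_i),$$

which is positive for small $\theta$, and define

$$\delta'=r(1-\theta_Z)\delta,\qquad l'=(1-\theta_Z)l+\theta_Z(L/n)\mathbf 1,\qquad V'=r(1-\theta_Z)V+\theta_Zs_0d.$$

The capital path $k'$ of $\delta'$ satisfies $k'\le k$. As long as $k_i'\ge rk_i$, the homogeneity, monotonicity and Lipschitz property of $G_i$ give

$$G_i(k_i',\delta_i')\ge rG_i(k_i,\delta_i)-\theta_ZM_i.$$

Consequently

$$e^{h_it}(k_i'-rk_i)\ge(1-r)k_{i0}-\theta|Z|M_ie^{h_iT}>0.$$

So $rk\le k'\le k$ on all of $[0,T]$. Concavity now gives $0\le V_i'\le F_i(t,k_i',l_i')$. We have obtained a relaxed plan for the target $k'(T)$, with consumption

$$c'=r(1-\theta_Z)c+\theta_Zs_0\mathbf 1.$$

The scaling of $c$ and the change of the terminal penalty cost at most $C_2\theta|Z|$. On $Z$, one component of consumption rises from below $\theta s_0/2$ to at least $\theta s_0$. This gains at least $C_1\theta^b|Z|$, where $b=\max b_i<1$. The positive constants $C_1$ and $C_2$ do not depend on $\theta$. For small $\theta$, Lemma 1 then contradicts the maximality of $u$.

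Thus $|Z|=0$ for some $\theta>0$. Since $V\ge c$ and $\phi_i=0$, the labour inputs are also bounded away from zero, so $u$ is regular. Small steps from $u$ towards any $w\in\Omega$ are again plans, and hence the gap is zero. ∎

**Proof of Theorem 3.3.**

In case (ii), replace $\Phi(k,l)$ by $\Phi(k,\underline l+l)$, so that the labour force $1+n\underline l$ becomes 1. In both cases $\phi$ is then strictly concave, and Theorem 2.2 applies with $k^\circ=1$.

For hardness we use graph 3-colourability, which is NP-complete [5]. Take a graph with $m$ edges and no isolated vertices. Turn each edge into a triple by adding a new element. The resulting family $\mathcal H$ has a colouring, in the sense of Step 3 above, exactly when the graph is 3-colourable.

Let $w_i$ be the number of triples containing $i$, so that $J=\sum_EJ_E$. Take $\eta=1/5$, which fixes $\chi$. Choose $\epsilon\le\eta$, of order $1/m$, with $(9m\Lambda+2)\epsilon\le\chi/2$, and build the economy of Step 1. The schedule $x_i=s/3$ shows that it is feasible and that its least loss $D^*$ is at most $3W+1$.

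If the graph is 3-colourable, (I) gives $D^*\le mJ_0+\epsilon$. Otherwise an optimal plan has an undecided triple, by Step 3. Then (II) and (A.4) give

$$D^*\ge mJ_0+\chi-(9m\Lambda+1)\epsilon\ge mJ_0+\epsilon+\chi/2.$$

It remains to check the sizes. We have $W=O(m)$ and $g'(x)\ge1-O(x)$. Also $\Phi(1,l)-\phi(1)$ is $O(l^{1-1/\sigma})$ in case (i) and $O(l)$ in case (ii). Hence $\tau$, $\gamma_0$ and $1/a$ can be taken to be integers bounded by a polynomial in $m$, and $\gamma'$ a fraction with denominator $O(m)$.

The two alternatives for $f^*$ are separated by at least $\tau\chi/(4\sqrt Y)$. Multiplying $U$ by a polynomially bounded integer makes this separation at least 4. The threshold between them involves only $Y$ and $J_0$ besides the rational data. These can be computed to inverse-polynomial accuracy in polynomial time, using rational powers and Riemann sums. An approximation of $f^*$ with error at most 1 therefore decides 3-colourability. ∎

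## References

1. Açıkmeşe B., Blackmore L., Lossless convexification of a class of optimal control problems with non-convex control constraints. *Automatica* **47**, 2 (2011).
2. Arrow K. J., Kurz M., Public investment, the rate of return, and optimal fiscal policy. Baltimore 1970.
3. Bhandari J., Russo D., Global optimality guarantees for policy gradient methods. *Oper. Res.* **72**, 5 (2024).
4. Fatkhullin I., He N., Hu Y., Stochastic optimization under hidden convexity. arXiv:2401.00108.
5. Garey M. R., Johnson D. S., Stockmeyer L., Some simplified NP-complete graph problems. *Theor. Comput. Sci.* **1**, 3 (1976).
6. Hanson M. A., On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.* **80**, 2 (1981).
7. Kendrick D., Taylor L., Numerical solution of nonlinear planning models. *Econometrica* **38**, 3 (1970).
8. Mangasarian O. L., Sufficient conditions for the optimal control of nonlinear systems. *SIAM J. Contr.* **4**, 1 (1966).
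9. Papadimitriou C. H., Wilkens C. A., Economies with non-convex production and complexity equilibria. *Proc. 12th ACM Conf. on Electronic Commerce* (2011).
10. Sahni S., Computationally related problems. *SIAM J. Comput.* **3**, 4 (1974).
11. Samuelson P. A., Abstract of a theorem concerning substitutability in open Leontief models. In: Activity analysis of production and allocation. New York 1951.
12. Tołwiński B., Application of the adaptive precision conjugate-gradient method to nonlinear planning models of national economy. *Control and Cybernetics* **4**, 1 (1975).
13. Visintin A., Strong convergence results related to strict convexity. *Comm. Partial Differential Equations* **9**, 5 (1984).
14. Zhou F., Low S. H., Conditions for exact convex relaxation and no spurious local optima. *IEEE Trans. Control Netw. Syst.* **9**, 3 (2022).
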